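\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\sigl}{\underline{\sigma}}
\newcommand{\sigu}{\overline{\sigma}}
\newcommand{\hb}{\overline{h}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\minimize}{minimize}

\title{Convergence of the Interpolated Gradient Method\\ via completion of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interpolated Gradient Method solves strongly convex problems with equality
constraints at a linear rate that improves with the number of matrix
multiplications per iteration. Ozaslan, Georgiou, and Jovanovi\'c obtained this
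rate from the circle criterion and Nevanlinna-Pick interpolation. It also
follows from earlier primal-dual analyses after a reformulation of the method.
In this paper, we prove it directly from the update rule: completing one square
shows that the squared step length plus the squared constraint violation
contracts at every iteration. No transfer function, dual variable, or matrix
square root is needed. The same square, written for scalars, verifies the
frequency-domain design conditions.
\end{abstract}

\section{Introduction}

Linear rates of constrained optimization algorithms are usually certified in one
of two ways. One can attach a dual sequence to the iterates and show that a
weighted distance to a saddle point contracts. Alternatively, one can regard the
algorithm as a feedback loop and check a frequency-domain stability criterion.
Both routes pass through objects that a primal algorithm never computes, and
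much of the work goes into setting up these objects.

Ozaslan, Georgiou, and Jovanovi\'c~\cite{OGJ25} took the second route for the
problem
\begin{equation}\label{eq.main}
\minimize_x~ f(x)\quad\text{subject to}\quad Ex=q,\qquad E\in\R^{d\times n},
\end{equation}
in which $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. Their main
result is the Interpolated Gradient Method (I-GM) together with its convergence
rate. With $O(\ell)$ matrix-vector products per iteration, I-GM needs
$O(\max(\kappa_f,\kappa_E/\ell)\log\frac1\epsilon)$ iterations, where
$\kappa_f=L/m$ and $\kappa_E$ is the ratio of the extreme nonzero eigenvalues of
$W:=E^\top E$. The framework is developed further in~\cite{OGJ26}.

\paragraph{Existing proofs:}
The derivation in~\cite{OGJ25} combines a Lur'e representation, a loop
transformation, the internal model principle, the circle criterion, and
Nevanlinna-Pick interpolation. More elementary proofs can be taken from the
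earlier literature. For $q=0$, I-GM is the recursion of NIDS~\cite{LSY19} and
exact diffusion~\cite{YYZS19} with mixing matrix $A=(I-\alpha_2W)^{2\ell}$.
Equivalently, it is the PAPC method~\cite{LV11,DST15} for the constraint
$(I-A)^{1/2}x=0$. Linear rates for these methods are given
in~\cite{LSY19,LY21,SCMR22}, and the two simplest proofs that we know are the
following.

Xu, Tian, Sun, and Scutari~\cite[Prop.~9, Lemmas~10--13, Thm.~15]{XTSS21} treat
consensus constraints with invertible $A$. They pass to auxiliary primal-dual
coordinates built from $(I-A)^{1/2}$, factor the iteration into three operators,
estimate the factors in weighted norms, and restrict the dual coordinate to an
invariant subspace. Condat and Richt\'arik~\cite[Thm.~4]{CR23} treat general
constraints. They bound the distance to a primal-dual solution, with the dual
iterate projected onto the range of the constraint matrix. Once I-GM is
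rewritten as PAPC, their theorem gives exactly the rate of~\cite{OGJ25}.

\medskip\noindent
\textbf{Our contribution} is a proof that needs no reformulation. Its Lyapunov
function is formed from the vectors that I-GM already computes, and its decrease
is the single chain~\eqref{eq.decrease}. There is no dual sequence to construct,
no optimal multiplier to select, and no square root or pseudoinverse. All
inequalities hold on the whole space, so the contraction needs no invariant
subspace. From convex analysis we use only the textbook contraction of a
gradient step and the sufficiency of the optimality conditions.

The individual ingredients are known. The square that we complete is
elementary, and after a substitution it is the weighted isometry
of~\cite[Lemma~10]{XTSS21}. Estimating successive differences goes back to
Banach's fixed point theorem, and we identify the limit by the telescoping
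argument used for EXTRA~\cite{SLWY15}. The simplification comes from applying
the square to two consecutive primal iterates.

\section{Convergence analysis}

We first state the result (Sec.~\ref{sec.statement}) and record what the
parameter choices imply (Sec.~\ref{sec.repre}). One identity then gives the
convergence rate (Sec.~\ref{sec.rate}) and the interpolation conditions
(Sec.~\ref{sec.freq}). The two appendices are complements and are not used in
the proof.

\subsection{Algorithm and guarantees}\label{sec.statement}

Let problem~\eqref{eq.main} be feasible with solution $\xs$, and let the nonzero
eigenvalues of $W$ lie in $[\sigl,\sigu]$, where $\sigl>0$. Fix
\[
\ell>0,\qquad 0<\alpha_1\le 2/(L+m),\qquad 0<\alpha_2\le 1/\sigu,
\]
and define
\[
g(\sigma):=(1-\alpha_2\sigma)^\ell,\qquad
p_\ell(\sigma):=\frac{1-g^2(\sigma)}{\alpha_2\sigma},\qquad
\rho:=\max\big(1-\alpha_1m,\;g(\sigl)\big)<1,
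\]
with $p_\ell(0):=2\ell$. For integer $2\ell$, the function $p_\ell$ is the
polynomial $\sum_{i=0}^{2\ell-1}(1-\alpha_2\sigma)^i$. Starting from any
$x^0\in\R^n$ and $v^{-1}=x^0$, I-GM~\cite[Algorithm~2]{OGJ25} iterates
\begin{equation}\label{eq.igm}
\begin{aligned}
v^k&=x^k-\alpha_1\nabla f(x^k),\\
w^k&=x^k+v^k-v^{k-1},\\
x^{k+1}&=w^k-\alpha_2\,p_\ell(W)E^\top(Ew^k-q).
\end{aligned}
\end{equation}

\begin{theorem}[{cf.\ \cite[Secs.~2.5--2.6]{OGJ25}}]\label{thm}
Under these assumptions, the following hold.
\begin{enumerate}
\item[(a)] For all $k\ge0$, the iterates~\eqref{eq.igm} satisfy
\[
\norm{x^k-\xs}\le M\rho^k,\qquad
M:=\frac{2\norm{x^0-\xs}+\alpha_1\norm{\nabla f(\xs)}}{1-\rho}.
\]
\item[(b)] For all $\theta\in[0,\rho]$ and $\sigma\in[\sigl,\sigu]\cup\{0\}$,
the rational function
\[
\hb_\theta(z,\sigma):=
\frac{z(z-g^2(\sigma))+\theta g^2(\sigma)(z-1)}
     {z(z-g^2(\sigma))-\theta g^2(\sigma)(z-1)}
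\]
has no poles and has positive real part in $|z|>\rho$. Thus
$\hb_\theta(\gamma z,\sigma)$ is stable and strictly positive real for every
$\gamma\in(\rho,1]$. Moreover,
\[
\hb_\theta(\infty,\sigma)=1,\qquad
\hb_\theta(1,\sigma)=1~\text{ for }\sigma\ne0,\qquad
\hb_\theta(1,0)=\frac{1+\theta}{1-\theta}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Iteration complexity:}
Let $\sigl$ and $\sigu$ be the extreme nonzero eigenvalues of $W$, and take the
largest admissible step sizes. Then
\[
\rho=\max\big(1-2/(\kappa_f+1),\,(1-1/\kappa_E)^\ell\big)
\le\exp\big(-1/\max(\kappa_f,\kappa_E/\ell)\big),
\]
so $\norm{x^k-\xs}\le\epsilon$ as soon as
$k\ge\max(\kappa_f,\kappa_E/\ell)\log(M/\epsilon)$.

\paragraph{Comparison with the original statement:}
Two details of~\cite{OGJ25} need adjustment, and neither affects the rate.
First, linear convergence is defined there with a prefactor proportional to
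$\norm{x^0-\xs}$. An additional term is unavoidable: if $x^0=\xs$, then
$x^1-\xs=-\alpha_1g^2(W)\nabla f(\xs)$, which is nonzero in general. Second, the
function displayed in~\cite[Eq.~(6)]{OGJ25} is $\hb_\rho$. It meets the design
condition $\hb(1,0)=L/m$ only if $\rho=(L-m)/(L+m)$. Part~(b) covers that
function. It also covers $\theta=(L-m)/(L+m)\le\rho$, which meets all the design
conditions~\cite[Eq.~(5)]{OGJ25} for every admissible choice of parameters.

\subsection{Algorithm representation}\label{sec.repre}

The iteration commutes with translations, so we move the origin to $\xs$. Then
$q=0$. With $A:=g^2(W)$ and $B:=I-A=\alpha_2p_\ell(W)W$, the
updates~\eqref{eq.igm} give
\begin{equation}\label{eq.repre}
x^{k+1}=Aw^k,\qquad w^{k+1}-Aw^k=v^{k+1}-v^k\qquad(k\ge0).
\end{equation}

\paragraph{Constraint step:}
The symmetric matrix $A$ is the identity on $\ker E$, and its eigenvalues on
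$\range E^\top$ lie in $[0,\rho^2]$. Hence $B\succeq0$, $\ker B=\ker E$,
$\range B=\range E^\top$, and
\begin{equation}\label{eq.spec}
A^2\preceq A,\qquad 0\preceq AB\preceq\rho^2B.
\end{equation}

\paragraph{Gradient step:}
We recall the standard estimate
\begin{equation}\label{eq.grad}
\norm{(x-\alpha_1\nabla f(x))-(y-\alpha_1\nabla f(y))}
\le(1-\alpha_1m)\norm{x-y}.
\end{equation}
Indeed, let $e=x-y$ and $u=\nabla f(x)-\nabla f(y)-me$. Strong convexity gives
$\inner ue\ge0$, and co-coercivity gives
$\norm u^2\le(L-m)\inner ue$~\cite[Thm.~2.1.12]{Nes04}. Therefore
\[
\norm{(1-\alpha_1m)e-\alpha_1u}^2
\le(1-\alpha_1m)^2\norm e^2-\alpha_1\big(2-\alpha_1(L+m)\big)\inner ue
\le(1-\alpha_1m)^2\norm e^2.
\]

\subsection{From a completed square to linear convergence}\label{sec.rate}

Write $\norm s_P^2:=\inner s{Ps}$ for $P\succeq0$. For all vectors $s$ and $t$,
\begin{equation}\label{eq.square}
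\norm{s-t}_A^2+\norm s_B^2=\norm{s-At}^2+\norm t_{AB}^2,
\end{equation}
because both sides equal $\norm s^2-2\inner s{At}+\inner t{At}$.

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Let
\[
V_k:=\norm{x^{k+1}-x^k}^2+\norm{w^k}_B^2 .
\]
Since $x^{k+2}-x^{k+1}=A(w^{k+1}-w^k)$ and $A^2\preceq A$, we have
\begin{equation}\label{eq.decrease}
V_{k+1}\;\le\;\norm{w^{k+1}-w^k}_A^2+\norm{w^{k+1}}_B^2
\;=\;\norm{v^{k+1}-v^k}^2+\norm{w^k}_{AB}^2\;\le\;\rho^2V_k .
\end{equation}
The equality is~\eqref{eq.square} with~\eqref{eq.repre}, and the last inequality
is~\eqref{eq.grad} with~\eqref{eq.spec}. Thus
$\norm{x^{k+1}-x^k}\le\rho^k\sqrt{V_0}$, so $x^k$ has a limit $\bar x$ and
$\norm{x^k-\bar x}\le\rho^k\sqrt{V_0}/(1-\rho)$.

The limit is feasible: $v^k-v^{k-1}\to0$ gives $w^k\to\bar x$, so
$\bar x=A\bar x$ and $E\bar x=0$. Next,
\begin{equation}\label{eq.tele}
x^{k+1}-v^k=(x^k-v^{k-1})-Bw^k=\dots=-B(w^0+\dots+w^k)\in\range E^\top,
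\end{equation}
and the left side tends to $\alpha_1\nabla f(\bar x)$. A feasible point with
gradient in $\range E^\top$ is optimal, so $\bar x=\xs$.

It remains to bound $V_0$. Since $w^0=v^0$ and $A^2+B\preceq I$, the triangle
inequality and~\eqref{eq.grad} give
\[
\sqrt{V_0}\le\norm{x^0}+\norm{v^0}_{A^2+B}\le\norm{x^0}+\norm{v^0}
\le2\norm{x^0}+\alpha_1\norm{\nabla f(0)}.\qedhere
\]
\end{proof}

\subsection{From the same square to interpolation}\label{sec.freq}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Put $a=g^2(\sigma)$. Then
\[
\hb_\theta=\frac{1+\psi}{1-\psi},\qquad
\re\hb_\theta=\frac{1-|\psi|^2}{|1-\psi|^2},\qquad\text{where}\quad
\psi(z):=\frac\theta z\cdot\frac{a(z-1)}{z-a}.
\]
If $\sigma=0$, then $a=1$ and $\psi=\theta/z$. Otherwise $a\le\rho^2$, and the
complex scalar form of~\eqref{eq.square}, with $s=z$ and $t=1$, gives
\[
|z-a|^2=a|z-1|^2+(1-a)(|z|^2-a)>a^2|z-1|^2\qquad\text{for }|z|>\rho .
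\]
In both cases $|\psi(z)|\le\theta/|z|<1$ for $|z|>\rho$, so $\hb_\theta$ has no
poles and has positive real part there. The three interpolation values follow
from $\psi(\infty)=0$, from $\psi(1)=0$ when $\sigma\ne0$, and from
$\psi(1)=\theta$ when $\sigma=0$.
\end{proof}

\appendix

\section{Relation to the Primal-Dual Estimate}

Summing the step lengths puts the factor $1/(1-\rho)$ into $M$. The prefactor
of~\cite[Thm.~4]{CR23} is recovered by applying~\eqref{eq.square} to partial
sums. Keep the origin at $\xs$, and let $v^\star:=-\alpha_1\nabla f(\xs)$, which
lies in $\range B$. Choose $s^0$ with $Bs^0=-v^\star$ and set
$s^{k+1}:=s^k+w^k$. By~\eqref{eq.tele}, $w^k=v^k-B(s^k-s^0)$, so
\[
x^{k+1}=A(s^{k+1}-s^k),\qquad s^{k+1}-As^k=v^k-v^\star .
\]
The three steps of~\eqref{eq.decrease}, with $s^k$ in place of $w^k$, now give
\[
\norm{x^{k+1}}^2+\norm{s^{k+1}}_B^2
\le\rho^2\big(\norm{x^k}^2+\norm{s^k}_B^2\big).
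\]
Up to scaling, this is the Lyapunov function of~\cite{CR23}, with $B^{1/2}s^k$
as the dual error. The nonzero eigenvalues of $B$ are at least $1-g^2(\sigl)$,
and therefore
\[
\norm{x^k-\xs}^2\le\rho^{2k}
\left(\norm{x^0-\xs}^2+\frac{\alpha_1^2\norm{\nabla f(\xs)}^2}{1-g^2(\sigl)}\right).
\]

\section{Sharpness of the Rate}

On the basis of experiments, \cite[App.~A]{OGJ25} suggests that $\rho$ is tight.
Changing the weights in $V_k$ settles this question for the step size
$\alpha_1=2/(L+m)$. Exact rates for the related gradient tracking methods are
studied in~\cite{TCX26}.

Let $L>m$, $\theta:=(L-m)/(L+m)$, and $a:=g^2(\sigl)$, so that
$\rho=\max(\theta,\sqrt a)$. Let $\zeta$ be the largest root of
\[
\chi(z):=z(z-a)-\theta a(1-z),
\]
and put $\nu:=\max(\theta,\zeta)$. If $a=0$, then $\zeta=0$. If $a>0$, then
$\chi(a)<0<a(1-\theta)(1-\sqrt a)=\chi(\sqrt a)$, so $a<\zeta<\sqrt a$. Hence
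$\rho^2\le\nu\le\rho$, and $\nu=\rho$ exactly when $g(\sigl)\le\theta$.

\begin{proposition}
For $\alpha_1=2/(L+m)$, I-GM satisfies $\norm{x^k-\xs}=O(\nu^k)$ on every problem
allowed in Section~\ref{sec.statement}. On one such problem,
$\norm{x^k-\xs}^{1/k}\to\nu$.
\end{proposition}

Thus $\rho$ is not always the exact worst-case rate, but it overestimates the
asymptotic iteration count by a factor of at most two. In this sense, the
trade-off in $\ell$ is sharp for I-GM.

\begin{proof}
Let $c:=\theta/\nu\in(0,1]$. For an eigenvalue $\lambda$ of $A$ and real $s,t$,
define $Q(s,t):=(s-\lambda t)^2-c^2\lambda^2(s-t)^2$. For $\lambda\in[0,a]$, put
$\pi(\lambda):=\big(\nu-\lambda+c^2\lambda^2(1-\nu)\big)/\nu\ge0$. Then
\[
Q(s,t)=\pi(\lambda)(s^2-\nu^2t^2)
+\frac{\lambda(1-c^2\lambda)}{\nu}(s-\nu t)^2+Q(\nu,1)\,t^2,
\]
since both sides have the same coefficients of $s^2$ and $st$ and agree at
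$(\nu,1)$. From $\chi(\nu)\ge0$ we get
$\nu-\lambda\ge\nu-a\ge ca(1-\nu)\ge c\lambda(1-\nu)$, so $Q(\nu,1)\ge0$.
Therefore $Q(s,t)\ge\pi(\lambda)(s^2-\nu^2t^2)$. This inequality also holds for
$\lambda=1$ if we set $\pi(1):=0$.

Apply it to the coordinates of $w^{k+1}$ and $w^k$ in an orthonormal eigenbasis
of $A$ and sum. By~\eqref{eq.repre} and~\eqref{eq.grad}, the quantity
$U_k:=c^2\norm{x^{k+1}-x^k}^2+\norm{w^k}_{\pi(A)}^2$ satisfies
\[
U_{k+1}\le\norm{v^{k+1}-v^k}^2+\nu^2\norm{w^k}_{\pi(A)}^2\le\nu^2U_k .
\]
The step lengths are thus $O(\nu^k)$. Since $x^k\to\xs$ by Theorem~\ref{thm}, so
is the error.

For the second claim, take $f(x)=\frac12(mx_1^2+Lx_2^2)$,
$E=[\,0~~\sqrt{\sigl}\,]$, $q=0$, and $x^0=(1,1)$. The first coordinate of $x^k$
equals $\theta^k$, which suffices if $a=0$. Let $a>0$, and denote the second
coordinate by $y_k$. Then $y_0=1$, $y_1=-a\theta$, and
\[
y_{k+1}=a(1-\theta)y_k+a\theta y_{k-1}\qquad(k\ge1).
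\]
The characteristic polynomial is $\chi$, whose other root lies in $(-\zeta,0)$.
Because $\chi(y_1/y_0)=a\theta(a-1)\ne0$, the coefficient of $\zeta^k$ in $y_k$
is nonzero. Hence $\norm{x^k}^{1/k}\to\max(\theta,\zeta)=\nu$.
\end{proof}

\end{document}
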